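# Asymptotic normality of gradient descent in Gaussian random fields over many steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent with learning rate $X/\sqrt N$ on an $N$-dimensional Gaussian random field with squared exponential covariance. The main theorem of Chouza, Roberts and Zohren states that the field value after one step is asymptotically normal. We prove that the whole sequence of values is asymptotically a Gaussian process, identify its centring and covariance, and obtain a Berry–Esseen bound of order $N^{-1/2}$ for any fixed number of steps. Normality persists when the number of steps grows with the dimension: up to $c\log N$ for every $X$, and up to $c(\log N/\log\log N)^{3/2}$ for $X<1/2$. For $X$ above an absolute constant it persists for $e^{cN}$ steps, with no loss in the rate. The case of one step corrects the limiting variance in the original theorem.

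## 1 Introduction

Random landscapes are a standard model for the loss functions of large neural networks [2]. Chouza, Roberts and Zohren [1] proposed to study gradient descent in one of the simplest, the centred Gaussian random field $\phi$ on $\mathbb R^N$ with covariance $k(x,y)=e^{-|x-y|^2/2}$. The iteration and the values along it are
$$x_0=0,\qquad x_{t+1}=x_t-\frac{X}{\sqrt N}\nabla\phi(x_t),\qquad \Phi_t=\phi(x_t),$$
where $X>0$ is the rescaled learning rate. Theorem 1 of [1] states that $\Phi_1+\sqrt N Xe^{-X^2/2}$ has a normal limit as $N\to\infty$. It gives no rate, and further steps are left for future work.

The closest later result is due to Benning and Döring [3]. For a much wider class of fields and algorithms, they prove that $\Phi_t/\sqrt N$ converges in probability to a constant $E_t$ for each fixed $t$. Mean-field equations for such limits, in continuous time, go back to [4, 5]. For iterations driven by a random matrix there are finite-sample approximations over a growing number of steps [7, 8, 9], and Gaussian fluctuations are known for conjugate gradients on random quadratics [10]. To our knowledge, no limit law for the fluctuations of $\Phi_t$ was known for any $t\ge2$.

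We show that $\Phi_t-\sqrt N E_t$ is within Kolmogorov distance $\Theta_t/\sqrt N$ of a centred normal law, and that all the values can be coupled to one Gaussian sequence. The factor $\Theta_t$ is at most exponential in $t$ for every $X$, and subexponential for $X<1/2$. For large $X$ it is bounded for exponentially many steps, long after the gradients have spanned $\mathbb R^N$.

Section 2 collects background. In Section 3.1 we write the field as a deterministic function plus a small perturbation and construct the limit. In Section 3.2 we estimate how perturbations grow at different learning rates. The main theorem is stated in Section 3.3 and proved there and in Section 3.4. Section 3.5 compares it with the one-step theorem. Throughout, $C$ and $c$ are positive constants that depend at most on $X$.

## 2 Gaussian random fields and their kernel space

We regard $\mathbb R^j$ as the span of the first $j$ unit vectors $e_i$ of $\ell^2$, and write $x^{(i)}$ for coordinates. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\ell^2$. Put $\Psi(x)=k(x,\cdot)$, so that $g(x)=\langle g,\Psi(x)\rangle$ for $g\in\mathcal H$. The field is $\phi(x)=\Gamma(\Psi(x))$, where $\Gamma$ is the isonormal Gaussian process on $\mathcal H$.

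By stationarity, the derivatives of $\Psi$ of each order are bounded, and $\|\nabla_v\Psi\|=|v|$. The values and first partial derivatives of $\Psi$ at distinct points are linearly independent.

The functions $\Psi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Let $\mathcal H_j$ be the closed span of those with $\alpha$ supported in $\{1,\dots,j\}$. It contains $\Psi(y)$ and its derivatives along $\mathbb R^j$ for $y\in\mathbb R^j$. Its elements are invariant under orthogonal maps that fix $\mathbb R^j$ pointwise. For $i>j$, multiplication by $x^{(i)}$ maps $\mathcal H_j$ isometrically into $\mathcal H_i\ominus\mathcal H_{i-1}$.

We use three classical results, the first two from [12, Ch. 2] and the third from [13, Thm. II.13].

- **Sudakov–Fernique.** If one centred Gaussian process has smaller $L^2$ increments than another, it has a smaller expected supremum.
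- **Borell–TIS.** The supremum of a bounded centred Gaussian process with variances at most $s^2$ exceeds its mean by $z$ with probability at most $e^{-z^2/2s^2}$.
- **Singular values.** A $d\times l$ standard Gaussian matrix has least singular value below $\sqrt d-\sqrt l-z$ with probability at most $e^{-z^2/2}$.

Write $\|R\|_*=\sup_{p\ge1}\|R\|_{L^p}/p$ for the subexponential norm, so that $\mathbb P(|R|>Cz\|R\|_*)\le Ce^{-z}$. For a product of two variables, this norm is at most a constant times the product of their sub-Gaussian norms. If $\chi$ has the chi distribution with $d$ degrees of freedom, then $\chi-\sqrt d$ is sub-Gaussian uniformly in $d$. We also need the following form of a classical coupling.

**Lemma 1.** *Such a $\chi$ can be coupled with a standard normal $\gamma$ so that $\|\chi-\sqrt d-\gamma/\sqrt2\|_*\le C/\sqrt d$.*

*Proof.* We may take $d\ge8$. The stationary solution of $dS=dB+(\frac{d-1}{2S}-\frac S2)\,ds$ has the law of $\chi$. The drift of $U=S-\sqrt{d-1}$ equals $-U+U^2/2S$, so
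$$U_0=\int_{-\infty}^0e^s\,dB_s+\int_{-\infty}^0e^s\frac{U_s^2}{2S_s}\,ds .$$
The first integral defines $\gamma/\sqrt2$. For $p\le d/4$, the second has $L^p$ norm at most $\|U\|_{L^{4p}}^2\|1/S\|_{L^{2p}}\le Cp/\sqrt d$. For larger $p$ the triangle inequality gives $C\sqrt p\le Cp/\sqrt d$. ∎

## 3 Theoretical results

### 3.1 Distribution of the field along the path

Call $h_1,\dots,h_n$ *adapted* if they are orthonormal and $h_j\in\mathcal H_{j-1}$. The functions $x^{(i)}h_j$ with $j\le n$ and $i\ge j$ are then orthonormal. Let $\Pi=\Pi_n$ be the projection onto their orthogonal complement. Define $V:\mathcal H\to\mathbb R^n$ by $Vg=(\langle h_j,g\rangle)_{j\le n}$, and put
$$F(x)=\sum_{j\le n}x^{(j)}h_j(x)=\langle x,V\Psi(x)\rangle .$$

The next lemma is a variant of Bolthausen's conditioning method [11] and of the adapted coordinates of [3]. Here the $h_j$ are deterministic.

**Lemma 2.** *Let $n\le N$. The law of $(\Phi_t)_{t\ge0}$ is unchanged if $\phi$ is replaced by*
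$$\phi_n(x)=\sum_{j\le n}\chi_jx^{(j)}h_j(x)+\Gamma(\Pi_n\Psi(x)),$$
*where the $\chi_j$ are chi variables with $N-j+1$ degrees of freedom, independent of each other and of $\Gamma$.*

*Proof.* We pass from $\phi_{j-1}$ to $\phi_j$, starting with $\phi_0=\phi$. The vector $\xi=\sum_{i=j}^N\Gamma(x^{(i)}h_j)e_i$ is standard Gaussian in its $N-j+1$ coordinates. We have $\phi_{j-1}(x)=\langle\xi,x\rangle h_j(x)+\omega(x)$, where
$$\omega(x)=\sum_{l<j}\chi_lx^{(l)}h_l(x)+\Gamma(\Pi_j\Psi(x))$$
is independent of $\xi$.

An orthogonal map $O$ of the coordinates $j,\dots,N$ acts unitarily on $\mathcal H$, fixes $\mathcal H_{j-1}$ and commutes with $\Pi_j$. It therefore preserves the law of $\omega$. Choose $O=O(\xi)$ with $Oe_j=\xi/|\xi|$. Then $\phi_{j-1}\circ O$ has the law of $\phi_j$. Rotating a field about the origin does not change the values along gradient descent. ∎

In this representation the iteration is $x_{t+1}=x_t-X\nabla f(x_t)$, where
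$$f=\frac{\phi_n}{\sqrt N}=F+\frac{\psi}{\sqrt N},\qquad \psi=\psi_0+\psi_1,\qquad \psi_0=\Gamma(\Pi\Psi),\qquad \psi_1=\sum_{j\le n}(\chi_j-\sqrt N)x^{(j)}h_j .$$

The function $F$ satisfies universal bounds. The constant 2 below is the analogue of the algorithmic threshold of spherical spin glasses [14, 15].

**Lemma 3.** *For every adapted sequence, $|F|\le2$, the first four derivatives of $F$ are bounded by an absolute constant, and*
$$\nabla^2F(x)\succeq-C\sqrt{2+F(x)}\;I.\tag{1}$$

*Proof.* For a complex vector $w$, put $a_j=\sum_{i\ge j}|w^{(i)}|^2$ and $b_j=e^{-2|\operatorname{Im}w|^2}\sum_{l\le j}|h_l(w)|^2$. Bessel's inequality in $\mathcal H_{j-1}$ gives $b_j\le e^{-a_j}$. By Cauchy–Schwarz,
$$e^{-2|\operatorname{Im}w|^2}|F(w)|^2\le\sum_j(a_j-a_{j+1})e^{-a_j/2}\;\sum_j(b_j-b_{j-1})e^{a_j/2}\le\int_0^\infty e^{-a/2}da\int_0^1\frac{db}{\sqrt b}=4 .$$
Cauchy's estimates on complex lines, with polarisation, bound the derivatives. For a unit vector $v$ and $\delta>0$,
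$$-4\le F(x+\delta v)+F(x-\delta v)\le2F(x)+\delta^2\nabla^2F(x)[v,v]+C\delta^4 .$$
Optimising over $\delta$ gives (1). ∎

**The limiting path.** Put $y_0=0$. Given $y_s\in\mathbb R^s$ for $s\le t$, obtain $h_1,\dots,h_{t+1}$ from $\Psi(y_0),\dots,\Psi(y_t)$ by Gram–Schmidt. This sequence is adapted. With the corresponding $F$, set
$$y_{t+1}=y_t-X\nabla F(y_t)\in\mathbb R^{t+1},\qquad E_t=F(y_t).$$
Let $d_t=|y_t^{(t)}|$, so that $d_{t+1}=Xh_{t+1}(y_t)$. For $t\ge1$, the number $h_{t+1}(y_t)$ is at least the distance from $\Psi(y_t)$ to $\mathcal H_{t-1}$. Hence
$$d_1=X,\qquad X\sqrt{1-e^{-d_t^2}}\le d_{t+1}\le X.\tag{2}$$
The points are therefore distinct, and the construction continues. In any adapted extension, a later term $x^{(j)}h_j$ has zero value and gradient at $y_t$, because both factors vanish there. Thus extensions do not alter the path.

Let $\zeta_s=V\Psi(y_s)$ and $k_{ts}=k(y_t,y_s)$. Then $V^*\zeta_s=\Psi(y_s)$ and $\langle\zeta_t,\zeta_s\rangle=k_{ts}$. At any point $x=-\sum_sc_s\zeta_s$ we obtain
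$$\begin{aligned}F(x)&=-\sum_sc_sk(x,y_s),\qquad \nabla F(x)=V\Psi(x)+\sum_sc_sk(x,y_s)(x-y_s),\\ \nabla^2F(x)[v,v]&=2\langle v,V\nabla_v\Psi(x)\rangle+\sum_sc_sk(x,y_s)\big(|v|^2-\langle v,x-y_s\rangle^2\big).\end{aligned}\tag{3}$$
By induction, $y_t=-X\sum_{s<t}r_{ts}\zeta_s$, where $r_{t+1,t}=1$, $r_{tu}=0$ for $u\ge t$, and
$$\begin{aligned}k_{ts}&=\exp\Big(-\frac{X^2}2\sum_{u,v<t}(r_{tu}-r_{su})(r_{tv}-r_{sv})k_{uv}\Big)&&(s\le t),\\ E_t&=-X\sum_{s<t}k_{ts}r_{ts},\\ r_{t+1,u}&=(1+XE_t)r_{tu}+X^2\sum_{u<s<t}k_{ts}r_{ts}r_{su}&&(u<t).\end{aligned}\tag{4}$$
This closed recursion is a discrete form of the equations of [4, 5].

**The limiting fluctuations.** Fix a horizon $T\ge1$ and start from $h_1,\dots,h_{T+1}$. For $0\le s<t\le T$ define, backwards in $s$,
$$w_{t,t}=\nabla F(y_t),\qquad w_{t,s}=\big(I-X\nabla^2F(y_s)\big)w_{t,s+1}.$$
Just before computing each $w_{t,s}$, append to the sequence the normalised component of $\nabla_{w_{t,s+1}}\Psi(y_s)$ orthogonal to it, if this component is nonzero.

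When the sequence has length $n'$, all vectors constructed so far lie in $\mathbb R^{n'}$, so the extension is adapted. Later terms do not change $w_{t,s}$, because for them $y_s^{(j)}$, $w_{t,s+1}^{(j)}$ and $\nabla_{w_{t,s+1}}h_j(y_s)$ all vanish. From now on $F$, $V$ and $\Pi$ refer to the final sequence, whose length is $n\le(T+1)^2$. Define
$$L_t=\Psi(y_t)-X\sum_{s<t}\nabla_{w_{t,s+1}}\Psi(y_s),\qquad W_t=\Gamma(\Pi L_t)+\frac1{\sqrt2}\sum_{j\le n}\gamma_j\langle L_t,x^{(j)}h_j\rangle,$$
with independent standard normals $\gamma_j$, independent of $\Gamma$. The centred Gaussian sequence $(W_t)$ has covariance
$$\operatorname{Cov}(W_s,W_t)=\langle\Pi L_s,\Pi L_t\rangle+\frac12\sum_{j\le n}\langle L_s,x^{(j)}h_j\rangle\langle L_t,x^{(j)}h_j\rangle,\tag{5}$$
which does not involve $N$. We write $\sigma_t^2=\operatorname{Var}W_t$.

### 3.2 Dependence on the learning rate

For $X<1/2$ the path approaches the level $-2$, where (1) leaves little negative curvature. We need a rate for $\epsilon_t=2+E_t$. This relaxation was studied by physical methods in [6]. The exponent $2/3$ below is the one conjectured for the pure 3-spin model in [17], and convergence to the threshold was proved for low-temperature Langevin dynamics of pure spin glasses in [18]. Our expansion in non-crossing matchings is a discrete version of that of Guionnet and Mazza [16].

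**Lemma 4.** *If $X<1/2$ and $t\ge1$, then $\epsilon_t\le Ct^{-2/3}\log(t+1)$ and $|y_t|^2\le Ct^{1/3}\log(t+1)$.*

*Proof.* Since $1+XE_t\ge1-2X>0$, induction in (4) gives $r_{ts}\ge0$. The coefficients $1+XE_t$ and $X^2k_{ts}r_{ts}$, $s<t$, sum to one, so also $r_{ts}\le1$.

On the segment from $y_t$ to $y_{t+1}$ the coefficients $c_s$ in (3) are nonnegative. Hence $\nabla^2F\preceq(2-F)I\preceq4I$ there. With $\theta=X/(1-2X)$, Taylor's formula gives
$$|y_{t+1}-y_t|^2\le\theta(\epsilon_t-\epsilon_{t+1}).\tag{6}$$
In particular $\epsilon_t$ decreases.

The number $r_{s+l+1,s}$ is the total weight of the non-crossing partial matchings of $\{s+1,\dots,s+l\}$. Here an unmatched point $u$ has weight $1+XE_u=(1-2X)(1+\theta\epsilon_u)$, and a pair $uv$ has weight $X^2k_{uv}$. Indeed, splitting according to the partner of the last point gives (4).

With the constant weights $1-2X$ and $X^2$, the total is
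$$p_l=\int_{-2}^2(1-2X+X\lambda)^l\,\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda\asymp(l+1)^{-3/2}.$$
Normalise these constant weights to a probability measure. A given point is unmatched with probability $(1-2X)p_{l-1}/p_l\ge c$. A given pair at distance $m$ occurs with probability $X^2p_{m-1}p_{l-m-1}/p_l$. By (6) and Cauchy–Schwarz,
$$\sum_{u=s+1}^{s+l-m}|y_{u+m}-y_u|^2\le\theta\,m\min(m,l-m)\,(\epsilon_s-\epsilon_{s+l}).$$
Moreover $\sum_{m<l}m\min(m,l-m)\,p_{m-1}p_{l-m-1}/p_l\le Cl^{3/2}$. Jensen's inequality therefore yields, for $l\ge2$,
$$0\ge\log r_{s+l+1,s}\ge-C\log l+c\,l\,\epsilon_{s+l}-Cl^{3/2}(\epsilon_s-\epsilon_{s+l}).$$
With $b_l=C\log l/l$ and a suitable $C$, this implies
$$\epsilon_{s+l}-b_l\le\frac{C\sqrt l}{1+C\sqrt l}\,(\epsilon_s-b_l).$$
So within $Cl^{3/2}$ steps after time $s$, the gap is at most $b_l+\epsilon_s/4$. Taking $l=2,4,8,\dots$ in turn gives times $t_j\le C2^{3j/2}$ with $\epsilon_{t_j}\le Cj2^{-j}$. This proves the first claim.

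By (6), the length of the path between times $2^j$ and $2^{j+1}$ is at most $(2^j\theta\epsilon_{2^j})^{1/2}$. Summing over $j$ proves the second claim. ∎

For a large constant $C$, put $\lambda_s=1+C\sqrt{\epsilon_s}$ if $X<1/2$, and $\lambda_s=C$ otherwise. Then $\Lambda=\prod_{s<T}\lambda_s$ satisfies
$$\Lambda\le e^{CT}\ \text{ for all }X,\qquad \Lambda\le\exp\big(CT^{2/3}\sqrt{\log(T+1)}\big)\ \text{ for }X<1/2.\tag{7}$$

**Lemma 5.** *For $s\le T$ we have $\|I-X\nabla^2F(y_s)\|\le\lambda_s$, and hence $|w_{t,s}|\le C\Lambda$. If $N$ is large and $T\le N^{1/10}$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-\sqrt N}$ on which, for all $s\le T$:*

- *the second and third derivatives of $f$ are bounded by $C$ on the unit ball around $y_s$;*
- *$\|I-X\nabla^2f(y_s)\|\le\lambda_s+1/T$.*

*Proof.* The squared norm $\|\psi_1\|^2$ is a sum of $n$ independent variables with bounded subexponential norms. Thus $\|\psi_1\|\le N^{3/10}$ except with probability $e^{-cN^{3/5}}$.

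For $p=2,3$, the map $(x,v)\mapsto\Pi\nabla_v^p\Psi(x)$ is bounded and Lipschitz on $\{|x-y_s|\le1,\ |v|\le1\}$. Sudakov–Fernique comparison with a linear process, followed by Borell–TIS, gives $\|\nabla^p\psi_0\|\le C\sqrt N$ on all these balls, except with probability $CTe^{-N}$. Together with Lemma 3, this proves the derivative bounds and settles the case $X\ge1/2$.

Now let $X<1/2$ and $y=y_s$. Split a unit vector as $v=v'+v''$, with $v'\in\mathbb R^n$ and $v''\perp\mathbb R^n$. Put
$$b=|v''|,\qquad g=(I-V^*V)\nabla_{v'}\Psi(y),\qquad\beta=\|g\|,\qquad\omega(v)=2b\sqrt{\beta^2+b^2}.$$
We claim that
$$-C\sqrt{\epsilon_s}+\omega(v)\le\nabla^2F(y)[v,v]\le4-\omega(v).\tag{8}$$

For the upper bound, (3) gives $\nabla^2F(y)[v,v]\le2|v'||V\nabla_v\Psi(y)|+2$. Since $|V\nabla_v\Psi(y)|^2+\beta^2+b^2=1$, Cauchy–Schwarz completes the estimate.

For the lower bound, extend the adapted sequence by $h_{n+1}=g/\beta$ and $h_{n+l+1}=x^{(n+l)}\Psi(y)$ for $1\le l<m$. If $\beta=0$, take any admissible $h_{n+1}$. The resulting function $\hat F$ has $\hat F(y)=F(y)$. For $\hat v=v'+\sum_{l\le m}c_le_{n+l}$ with $\sum_lc_l^2=b^2$,
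$$\nabla^2\hat F(y)[\hat v,\hat v]=\nabla^2F(y)[v,v]+2\beta c_1+2\sum_{l<m}c_lc_{l+1}.$$
Take $c_l$ to be a nonnegative multiple of $(-q)^l$, with $0<q<1$, and let $m\to\infty$. The last two terms tend to $-2\beta b\sqrt{1-q^2}-2qb^2$, whose infimum over $q$ is $-\omega(v)$. Applying (1) to $\hat F$ proves (8). Since $4X<2$, the first assertion of the lemma follows.

It remains to control $\nabla^2\psi_0(y)$. As a function of $x$,
$$\Pi\nabla_v^2\Psi(y)=\Pi\big(\nabla_{v'}^2\Psi(y)-b^2\Psi(y)\big)+2\langle v'',x\rangle g+\langle v'',x\rangle^2\Psi(y).$$
Fix $(v',b)$. The squared distance between these vectors for two choices $v'',w''$ is
$$4\beta^2|v''-w''|^2+4\big(b^4-\langle v'',w''\rangle^2\big)\le4(\beta^2+b^2)|v''-w''|^2.$$
Sudakov–Fernique gives $\mathbb E\sup_{v''}\pm\nabla^2\psi_0(y)[v,v]\le\sqrt N\,\omega(v)$.

Apply Borell–TIS with deviation $N^{3/10}$ on an $N^{-1/2}$-net of the pairs $(v',b)$. Such a net needs at most $(3\sqrt N)^{n+1}$ points. The function $\omega$ is Lipschitz and $\|\nabla^2\psi_0(y)\|\le C\sqrt N$, so the estimate extends from the net. Except with probability $e^{-cN^{3/5}}$,
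$$N^{-1/2}|\nabla^2\psi(y_s)[v,v]|\le\omega(v)+CN^{-1/5}\quad\text{for all unit }v\text{ and all }s\le T.$$
By (8), the spectrum of $\nabla^2f(y_s)$ then lies within $CN^{-1/5}$ of $[-C\sqrt{\epsilon_s},4]$. ∎

We also need a lower bound on the fluctuations.

**Lemma 6.** *For $t\le T$ we have $\|\Pi L_t\|\ge e^{-CT}$. If $X<1/2$, then $\|\Pi L_t\|\ge\exp(-CT^{2/3}\log(T+1))$.*

*Proof.* We have $\Pi L_0=\Psi(0)$, so let $t\ge1$. If $\Pi g=g$, then
$$\|g\|\,\|\Pi L_t\|\ge g(y_t)-X\sum_{s<t}\langle w_{t,s+1},\nabla g(y_s)\rangle.\tag{9}$$

First take $g=(x^{(t)})^2\Psi(y')$, where $y'$ is the projection of $y_t$ onto $\mathbb R^{t-1}$. Its norm is $\sqrt2$. It is orthogonal to $x^{(i)}h_j$, $i\ge j$, by parity if $i>t$, and by its degree in $x^{(t)}$ if $i\le t$. Its gradient vanishes at $y_s$ for $s<t$. The right side of (9) is therefore $d_t^2e^{-d_t^2/2}$, which is at least $e^{-Ct}$ by (2).

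For $X<1/2$ we may now assume that $T$ is large. Put $p=\lceil T^{2/3}\rceil$ and
$$g(x)=e^{-|x|^2/2}\sum_{j\le p}\frac1{j!}\Big(\frac12\sum_{i\le T}(x^{(i)})^2\Big)^j.$$
This function is even in every coordinate, so $\Pi g=g$. Its nonzero coefficients, on the functions $\Psi_{2\alpha}$, are $\sqrt{(2\alpha)!}/(2^{|\alpha|}\alpha!)\le1$. Hence $\|g\|^2\le(T+1)^p$.

If $\nu$ is Poisson with mean $|y_s|^2/2$, then $g(y_s)=\mathbb P(\nu\le p)$ and $\nabla g(y_s)=-y_s\mathbb P(\nu=p)$. By Lemma 4,
$$\mathbb P(\nu\ge p)\le\big(e|y_s|^2/2p\big)^p\le T^{-p/4}.$$
By (7) and $|w_{t,s}|\le C\Lambda$, the right side of (9) is at least $1/2$. ∎

### 3.3 Asymptotic normality of the field after many steps

We can now state the main result. Let $F_{\mathcal N}$ be the standard normal distribution function.

**Theorem 1.** *There is an absolute constant $X_0$ such that, for every $X>0$, the following holds with constants $C,c>0$ depending only on $X$. Let $N,T\ge1$, let $E_t$ and $W_t$ be given by (4) and (5), and choose $\Theta_T$ from any case that applies:*

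| Case | Range | $\Theta_T$ |
|---|---|---|
| (a) | every $X>0$ | $e^{CT}$ |
| (b) | $X<1/2$ | $\exp\big(CT^{2/3}\log(T+1)\big)$ |
| (c) | $X\ge X_0$ and $T\le e^{cN}$ | $C$ |

*Then for every $t\le T$ we have $\sigma_t>0$ and*
$$\sup_{b\in\mathbb R}\left|\,\mathbb P\Big(\frac{\Phi_t-\sqrt NE_t}{\sigma_t}\le b\Big)-F_{\mathcal N}(b)\right|\le\frac{\Theta_T}{\sqrt N}.\tag{10}$$
*Moreover, the sequences $(\Phi_t)_{t\le T}$ and $(W_t)_{t\le T}$ can be coupled so that, for all $t\le T$ and $0\le z<\sqrt N/\Theta_T$,*
$$\mathbb P\Big(|\Phi_t-\sqrt NE_t-W_t|>\frac{z\,\Theta_T}{\sqrt N}\Big)\le Ce^{-z}.\tag{11}$$

For fixed $T$, (11) gives joint convergence in law. In particular the covariance (5) does not depend on $T$. In case (c), a union bound shows that the largest error over the whole run is $O(\log(T+1)/\sqrt N)$ in probability whenever $\log T=o(\sqrt N)$.

*Proof.* Positivity of $\sigma_t$ follows from Lemma 6. Both estimates are trivial if $\Theta_T\ge\sqrt N$. We may therefore assume that $N$ is large and, in cases (a) and (b), that $T\le N^{1/10}$.

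**Reduction.** Suppose we have a coupling, a number $K\ge1$ and an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-\sqrt N}$. Suppose that for each $t\le T$ there are a standard normal $\gamma$, a number $a\ge1/K$ and a variable $R\ge0$ with $\|R\|_*\le K$, such that $(R,W_t-a\gamma)$ is independent of $\gamma$ and
$$\min\big(1,|\Phi_t-\sqrt NE_t-W_t|\big)\le\varepsilon:=\frac{K(1+R+\gamma^2)}{\sqrt N}\quad\text{on }\Omega.\tag{12}$$
Then (10) and (11) hold with $CK^3$ in place of $\Theta_T$.

Indeed, (11) follows from $\|1+R+\gamma^2\|_*\le CK$. For (10), the events $\{\Phi_t-\sqrt NE_t\le b\}$ and $\{W_t\le b\}$ can differ only if $\Omega$ fails, or $\varepsilon\ge1$, or $|W_t-b|\le\varepsilon$. The first two possibilities have probability at most $CK^2/\sqrt N$.

For the third, condition on $(R,W_t-a\gamma)$. On $\{j\le|\gamma|<j+1\}$, it confines $\gamma$ to a set of length at most $2K^2(1+R+(j+1)^2)/\sqrt N$, on which the density is at most $e^{-j^2/2}$. Summing over $j\ge0$ and taking expectations gives $CK^3/\sqrt N$.

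**Cases (a) and (b).** We use the representation of Lemma 2 and the event of Lemma 5, and couple each $\chi_j$ with $\gamma_j$ by Lemma 1.

The vectors $\nabla\psi(y_s)$ and $\nabla^2\psi(y_s)w_{t,s+1}$ lie in $\mathbb R^n$. For $\psi_1$ this holds because $\psi_1\in\mathcal H_n$. For $\psi_0$, take $i>n$ and $w=w_{t,s+1}$. Then
$$\partial_i\Psi(y_s)=x^{(i)}\Psi(y_s),\qquad\partial_i\nabla_w\Psi(y_s)=x^{(i)}\nabla_w\Psi(y_s).$$
Both are annihilated by $\Pi$, since $\Psi(y_s)$ and $\nabla_w\Psi(y_s)$ lie in the span of the $h_j$.

Let $\mathcal S$ be spanned by $\Pi\Psi(y_s)$, $\Pi\partial_i\Psi(y_s)$ and $\Pi\partial_i\partial_j\Psi(y_s)$, for $s\le T$ and $i,j\le n$. Its dimension is at most $CT^5$. Put $Y^2=1+\|\psi_1\|^2+\sum_g\Gamma(g)^2$, where $g$ runs over an orthonormal basis of $\mathcal S$. By the previous paragraph,
$$|\nabla\psi(y_s)|\le CY,\qquad|\nabla^2\psi(y_s)w_{t,s+1}|\le C\Lambda Y.\tag{13}$$

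Let $\delta_s=x_s-y_s$, so that $\delta_0=0$. On $\Omega$, as long as $|\delta_s|\le1$,
$$\delta_{s+1}=\big(I-X\nabla^2f(y_s)\big)\delta_s-\frac X{\sqrt N}\nabla\psi(y_s)+O(|\delta_s|^2).\tag{14}$$
While $|\delta_s|\le c/T$, this gives $|\delta_{s+1}|\le(\lambda_s+2/T)|\delta_s|+CY/\sqrt N$. Suppose that $T^2\Lambda Y/\sqrt N$ is below a sufficiently small constant. Induction then yields $|\delta_s|\le CT\Lambda Y/\sqrt N$ for all $s\le T$.

Pair (14) with $w_{t,s+1}$ and use (13):
$$\langle w_{t,s+1},\delta_{s+1}\rangle=\langle w_{t,s},\delta_s\rangle-\frac X{\sqrt N}\langle w_{t,s+1},\nabla\psi(y_s)\rangle+O\Big(\frac{T^2\Lambda^3Y^2}N\Big).$$
Taylor's formula also gives
$$f(x_t)=E_t+\frac{\psi(y_t)}{\sqrt N}+\langle w_{t,t},\delta_t\rangle+O\Big(\frac{T^2\Lambda^2Y^2}N\Big).$$
Summing the first relation over $s<t$ and inserting it in the second, we obtain
$$\min\Big(1,\big|\Phi_t-\sqrt NE_t-\Gamma(\Pi L_t)-\langle\psi_1,L_t\rangle\big|\Big)\le\frac{CT^3\Lambda^3Y^2}{\sqrt N}.$$
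If the smallness assumption fails, the right side exceeds one for large $C$. So the inequality holds on all of $\Omega$.

Finally, set $a=\|\Pi L_t\|$, $\gamma=\Gamma(\Pi L_t)/a$ and
$$R=Y^2-\gamma^2+\sqrt N\sum_{j\le n}\big|\chi_j-\sqrt N-\gamma_j/\sqrt2\big|.$$
Since $\Pi L_t\in\mathcal S$, we have $R\ge0$, and $(R,W_t-a\gamma)$ is independent of $\gamma$. Lemma 1 gives $\|R\|_*\le CT^5$, and Lemma 5 gives $\|L_t\|\le CT\Lambda$. Thus (12) holds with
$$K=CT^5\Lambda^3+\max_{t\le T}\|\Pi L_t\|^{-1}.$$
Estimate (7) and Lemma 6 complete cases (a) and (b). Case (c) is proved next. ∎

### 3.4 Large learning rates and exponentially many steps

The preceding argument loses a constant factor at every step when $X$ is large. To avoid this, we express the run through the new Gaussian information revealed at each step. Its dependence on these variables decays geometrically.

*Proof of Theorem 1(c).*

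**Step 1: innovations.** Let $J_t=N^{-1/2}(\phi(x_t),\nabla\phi(x_t))\in\mathbb R\oplus\ell^2$. Superscripts $0$ and $1$ will denote scalar and vector parts. The covariance of $(\phi,\nabla\phi)$ at $x$ and $x'$ is $B(x-x')$, where
$$B(z)=e^{-|z|^2/2}\begin{pmatrix}1&z^{\mathsf T}\\-z&I-zz^{\mathsf T}\end{pmatrix}.$$
Put $A_{su}=B(x_s-x_u)$ for $s\ne u$, and $A_{ss}=0$.

Given the past, the field is Gaussian and $x_t$ is fixed, so the usual regression formulas apply, as in [3]. By induction, the points are almost surely distinct and the conditional covariances are nondegenerate. Hence
$$J_t=b(I+A')^{-1}(J_s)_{s<t}+\big(I-b(I+A')^{-1}b^*\big)^{1/2}Z_t,\tag{15}$$
where $b=(A_{ts})_{s<t}$ and $A'=(A_{su})_{s,u<t}$. The innovations $Z_t=(z_t,\xi_t)$ are independent with law $\mathcal N(0,I_{1+N}/N)$.

If $[A]:=\max_{s\le t}\sum_{u\le t}\|A_{su}\|\le1/4$, the Neumann and binomial series turn (15) into
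$$J_t=Z_t+\sum_\pi c_\pi A_{s_0s_1}A_{s_1s_2}\cdots A_{s_{p-1}s_p}U_{s_p}.\tag{16}$$
Here $U_s=J_s$ for $s<t$, and $U_t=Z_t$. The sum is over paths $\pi=(s_0=t,s_1,\dots,s_p)$ in $\{0,\dots,t\}$ with $p\ge1$ nonzero increments. The coefficient $c_\pi\in[-1,1]$ depends only on these increments. For bounded $U$, the right side is Lipschitz in $A$ for the norm $[\,\cdot\,]$, uniformly in $t$.

**Step 2: a recursion with fading memory.** Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $0$ on $[0,1/32]$ and to $1$ on $[1/16,\infty)$. For any sequence $J$, put $x_s=-X\sum_{u<s}J_u^1$ and
$$\tilde A_{su}(J)=B(x_s-x_u)\,\vartheta\Big(\frac{|x_s-x_u|^2}{X^2|s-u|}\Big)\qquad(s\ne u).$$
Let $\tilde J$ solve (16) with $\tilde A(\tilde J)$ in place of $A$ and with the same innovations. Let $\tilde x$ be the corresponding path.

We give tuples the maximum norm and use the submultiplicative norms $\|G\|_{C^q}=\sum_{p\le q}\sup\|D^pG\|/p!$. On the support of $\tilde A_{su}$ we have $|x_s-x_u|^2\ge X^2|s-u|/32$. Differentiation produces only polynomial factors in $|x_s-x_u|$ and $X|s-u|$. So for large $X$,
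$$\|\tilde A_{su}\|_{C^3}\le e^{-X^2|s-u|/100}.$$

Let $H_{t,j}$ collect the terms of the modified sum whose paths have length $\sum_i|s_i-s_{i-1}|=j$. There are at most $3^j$ such paths. Given $\delta>0$, we can therefore choose $X_0$ so that $\|H_{t,j}\|_{C^3}\le\delta^j$ on $\{\max_s|U_s|\le3\}$. The map $H_{t,j}$ depends only on the $U_s$ with $s\ge t-j$, and it is the same map for all $t\ge j$.

Write $\tilde J_t=G_t(Z_0,\dots,Z_t)$, and put $g_m=G_m(Z_0,\dots,Z_m)-G_{m-1}(Z_1,\dots,Z_m)$. We claim that, with $\rho=1/20$ and on the set $\{\max_s|Z_s|\le2\}$,
$$\tilde J_t=Z_t+\sum_{m=1}^tg_m(Z_{t-m},\dots,Z_t),\qquad\|g_m\|_{C^2}\le\rho^m.\tag{17}$$

The identity telescopes. Suppose the bound holds below $m$. Then $G_0,\dots,G_{m-1}$ take values of norm at most 3 and have $C^2$ norms at most 4. On tuples of such maps, composition with $H_{t,j}$ is bounded and Lipschitz in $C^2$, with constant $C_0\delta^j$ for an absolute $C_0$. In the difference defining $g_m$, the two terms with a given $j<m$ are the same map, evaluated at arguments that differ by $g_{m-j},\dots,g_{m-1}$. Thus, with another absolute constant $C_1$,
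$$\|g_m\|_{C^2}\le C_1\sum_{1\le j<m}\delta^j\rho^{m-j}+C_1\sum_{j\ge m}\delta^j\le\rho^m$$
for a small absolute $\delta$. This proves (17).

The maps $g_m$ do not depend on $N$ and commute with orthogonal maps of $\ell^2$. Consequently $g_m^1$ lies in the span of the vector parts of its arguments. Likewise, $g_m^0$ depends on those vectors only through their Gram matrix.

**Step 3: the path does not return.** Put $M=\lfloor N/100\rfloor$. Let $\Omega$ be the event on which both of the following hold.

- For all $s\le T$, $|Z_s|\le2$.
- For all $s\le a\le T$, the projections of $\xi_a,\dots,\xi_{a+M-1}$ onto the orthogonal complement of $\{\tilde x_a-\tilde x_s\}\cup\{\xi_u:\max(0,a-M)\le u<a\}$ form a matrix with least singular value at least $1/2$.

The removed vectors are determined by the innovations before time $a$, and they span at most $M+1$ dimensions. The Gaussian bounds of Section 2 give $\mathbb P(\Omega^c)\le CT^2e^{-N/18}$. This is at most $e^{-\sqrt N}$ when $T\le e^{cN}$ with $c$ small. On $\Omega$ we claim that
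$$|\tilde x_t-\tilde x_s|\ge\tfrac38X\sqrt{\min(t-s,M)}\qquad(s<t\le T).\tag{18}$$

Put $l=\min(t-s,M)$ and $a=t-l$. There is a vector $v$ in the above orthogonal complement with $|v|\le2\sqrt l$ and $\langle v,\xi_u\rangle=1$ for $a\le u<t$. Fix such a $u$ and consider the terms of (17) at time $u$.

If $m<M$, then $g_m^1$ is a combination of $\xi_{u-m},\dots,\xi_u$ whose coefficient vector has Euclidean norm at most $2\rho^m$. Each of these $\xi_i$ has inner product 0 or 1 with $v$. Hence $|\langle v,g_m^1\rangle|\le2\sqrt{m+1}\,\rho^m$. For $m\ge M$, the same estimate follows from the bound on $|v|$.

These errors sum to less than $1/4$, so $\langle v,\tilde J_u^1\rangle\ge3/4$. Since $v\perp\tilde x_a-\tilde x_s$, we obtain $|\langle v,\tilde x_t-\tilde x_s\rangle|\ge\frac34Xl$. This proves (18).

**Step 4: removing the cutoff.** On $\Omega$,
$$|J_t-\tilde J_t|\le2^{-M}\qquad(t\le T).\tag{19}$$
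Suppose this holds before time $t$. For small $c$ and large $N$, we then have $|x_s-\tilde x_s|\le XT2^{-M}\le X/16$ for $s\le t$. By (18),
$$|x_s-x_u|\ge\tfrac14X\sqrt{\min(|s-u|,M)}\qquad(s,u\le t).$$
So $A_{su}=\tilde A_{su}(J)$ if $|s-u|\le M$. Otherwise their difference has norm at most $\|B(x_s-x_u)\|\le4^{-M}$, provided $X_0$ is large. Thus $[A-\tilde A(J)]\le T4^{-M}$, and both arrays have norm at most $1/4$. By (16),
$$|J_t-\tilde J_t|\le CT4^{-M}+2^{-M}\sum_{j\ge1}\delta^j\le2^{-M},$$
which closes the induction.

**Step 5: coupling the Gram matrix.** Let $D_{uv}=\sqrt N(\langle\xi_u,\xi_v\rangle-\mathbf 1_{u=v})$. We construct a symmetric array $(\gamma_{uv})$ of centred normal variables, independent up to symmetry, with variance $1+\mathbf 1_{u=v}$ and
$$\|D_{uv}-\gamma_{uv}\|_*\le C\sqrt{(1+|u-v|)/N}.\tag{20}$$

On the diagonal, apply Lemma 1 to $\chi=\sqrt N|\xi_u|$, using $D_{uu}=2(\chi-\sqrt N)+(\chi-\sqrt N)^2/\sqrt N$. For $|u-v|>N$, take fresh variables.

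For $1\le j\le\min(u,N)$, let $q_{u,j}$ be the $j$th Gram–Schmidt vector of $\xi_{u-1},\xi_{u-2},\dots$. Let $\chi_u'$ be a fresh chi variable with $N$ degrees of freedom, and set
$$\gamma_{u,u-j}=\chi_u'\,\langle\xi_u/|\xi_u|,\,q_{u,j}\rangle.$$
The vector $\chi_u'\xi_u/|\xi_u|$ is standard Gaussian, independent of $|\xi_u|$ and of the past. This gives the required joint law. Furthermore,
$$D_{u,u-j}-\gamma_{u,u-j}=\sqrt N\langle\xi_u,\xi_{u-j}-q_{u,j}\rangle+(\sqrt N|\xi_u|-\chi_u')\langle\xi_u/|\xi_u|,\,q_{u,j}\rangle.$$
The second term is a product of sub-Gaussian variables of sizes $1$ and $N^{-1/2}$. The first is a standard normal times $|\xi_{u-j}-q_{u,j}|$. Now $N|\xi_{u-j}-q_{u,j}|^2$ has the law of $\hat\chi^2+(\check\chi-\sqrt N)^2$, with independent chi variables of $j-1$ and $N-j+1$ degrees of freedom. So this distance has sub-Gaussian norm at most $C\sqrt{j/N}$, and (20) follows.

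**Step 6: linearisation.** Let $Q$ be the Gram matrix of $\xi_{t-m},\dots,\xi_t$, and let $z=(z_{t-m},\dots,z_t)$. By invariance, we may replace these vectors in $g_m^0$ by the columns of $Q^{1/2}$. We have
$$\|Q^{1/2}-I\|\le\|Q-I\|,\qquad\|Q^{1/2}-I-\tfrac12(Q-I)\|\le\tfrac12\|Q-I\|^2.$$
Taylor expansion at $(z,Q^{1/2})=(0,I)$ and (17) give
$$g_m^0=\kappa_m+\mathcal L_m(z,Q-I)+O\big(\rho^m(|z|^2+\|Q-I\|^2)\big).$$
The number $\kappa_m$ and the linear form $\mathcal L_m$ do not depend on $N$ or $t$, and the coefficients of $\mathcal L_m$ are bounded by $\rho^m$. Put $\gamma_u=\sqrt Nz_u$ and
$$E_t'=\sum_{m=1}^t\kappa_m,\qquad W_t'=\gamma_t+\sum_{m=1}^t\mathcal L_m\big((\gamma_u),(\gamma_{uv})\big),$$
where $u,v$ range over $\{t-m,\dots,t\}$ in the $m$th term.

On $\Omega$ we have $D_{uv}^2\le16N$. Together with (19), this yields
$$|\Phi_t-\sqrt NE_t'-W_t'|\le\frac{C(1+R+\gamma_t^2)}{\sqrt N},$$
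where
$$R=\sum_{m=1}^t\rho^m\Big(\sum_{u=t-m}^{t-1}\gamma_u^2+\sum_{u,v=t-m}^t\big(\min(D_{uv}^2,16N)+\sqrt N|D_{uv}-\gamma_{uv}|\big)\Big).$$
Bernstein's inequality gives $\mathbb P(|D_{uv}|>b)\le2e^{-cb^2}$ for $0\le b\le4\sqrt N$. With (20), it follows that $\|R\|_*\le C$.

The coefficient $a$ of $\gamma_t$ in $W_t'$ is at least $1-\sum_{m\ge1}\rho^m\ge1/2$. The pair $(R,W_t'-a\gamma_t)$ is independent of $\gamma_t$. This is (12) for $E'$ and $W'$, with $K=C$.

Finally, fix the horizon and let $N\to\infty$. Comparison with case (a) shows that $E_t'=E_t$ and that $W'$ has the law of $W$. ∎

### 3.5 Comparison with the one-step theorem

At $t=1$, recursion (4) gives $E_1=-Xe^{-X^2/2}$, which agrees with [1]. The variance can be found directly. Given $q=|\nabla\phi(0)|^2/N$, the variable $\Phi_1$ is normal with mean $-\sqrt NXqe^{-X^2q/2}$ and variance $1-X^2qe^{-X^2q}$. Since $\sqrt N(q-1)$ tends in law to $\mathcal N(0,2)$, the delta method gives
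$$\sigma_1^2=1-X^2e^{-X^2}+2X^2\Big(1-\frac{X^2}2\Big)^2e^{-X^2}=1+X^2e^{-X^2}\Big(1-2X^2+\frac{X^4}2\Big).$$

Theorem 1 of [1] states the variance $1+X^2e^{-X^2}$, which is correct only at $X=2$. Its proof replaces $q$ by 1 and so omits the fluctuation of the conditional mean. The exact finite-$N$ variance in [1, Section 3.1] confirms the correction. At $X=1$ and $N=500$ it equals $0.816$ to three decimals, as does $\sigma_1^2=1-1/(2e)$, whereas $1+1/e\approx1.368$.

The order $N^{-1/2}$ is already present in the bias of the first step. The exact mean in [1] gives
$$\mathbb E\Phi_1-\sqrt NE_1=E_1\Big(\frac{X^4}4-X^2\Big)N^{-1/2}+O(N^{-3/2}).$$
So for $X\ne2$, no coupling with $W_1$ has mean absolute error $o(N^{-1/2})$.

## 4 Conclusion

We have extended the one-step normal limit of [1] to the whole sequence of values along gradient descent. For this model, the result also refines the law of large numbers of [3] to a quantitative central limit theorem. Section 3.1 gives finite recursions for the centring and covariance. Sections 3.2 and 3.3 establish normality for $c\log N$ steps at every learning rate, and for $c(\log N/\log\log N)^{3/2}$ steps when $X<1/2$. Section 3.4 shows that for $X\ge X_0$ the Berry–Esseen bound $C/\sqrt N$ holds uniformly over $e^{cN}$ steps.

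We have not optimised $X_0$, and we do not claim that these horizons are the longest possible. It remains open whether normality persists for polynomially many steps at every learning rate, in particular at the one-step optimum $X=1$.
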